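# How Many Discount Levels Does a Campaign Need? Tight Bounds for Offline and Online Budget Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of budget allocation for influence spread let an advertiser pay each individual a different amount. Actual campaigns use a short menu of discounts. We determine how much influence is lost when an allocation may use only $k$ distinct payment levels, chosen by the advertiser, and the influence function is monotone and submodular over the integer lattice. With $n$ agents and budget $B$, the answer is governed by $\kappa=k/\ln\min\{n,B\}$.

For the offline setting, we prove that the worst-case fraction of the optimum retained by $k$ levels is $(1\pm o(1))\Phi(\kappa)$, where $\Phi(\kappa)=\kappa\ln(1+1/\kappa)$. This holds uniformly in $k$ and is tight already in the Budgeted Triggering model. We also determine the fraction attainable in polynomial time, assuming P $\neq$ NP. It is a second explicit curve, which tends to $1-1/e$. In the multi-player game, the price of anarchy becomes $1+(1\pm o(1))/\Phi(\kappa)$.

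For the online setting, we give an algorithm that learns its menu and is constant-competitive against the best $k$-level allocation, for every $k$. We use it to show that, as $\kappa\to0$, the optimal competitive ratio against the unrestricted optimum is $(1\pm o(1))\Phi(\kappa)$. For short menus, online arrival therefore causes no further first-order loss.

## 1 Introduction

In the influence maximization problem of Kempe, Kleinberg and Tardos [12], an advertiser selects a few individuals in a social network in order to start a large cascade. Each individual is either selected or not. Alon, Gamzu and Tennenholtz [1] let the advertiser decide how much to spend on each of them. Avigdor-Elgrabli, Blocq, Gamzu and Orda [2] combined such budgets with propagation in their Budgeted Triggering model, and studied offline, strategic and online versions of the resulting problem. Their influence functions are submodular over the integer lattice, but need not have diminishing returns. A payment slightly below what an individual requires may achieve almost nothing.

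The motivating example in [2] is a daily deals website with several levels of discounts. The model itself admits every integer up to the budget as a level, and an optimal solution may give each customer a personal one. Suppose that the website is willing to issue only $k$ kinds of coupons, with face values of its choice. A customer whose ideal payment is not on the menu must be overpaid, at the expense of other customers, or may be lost. How much of the optimal influence survives, and how should the face values be chosen? These questions measure the value of the flexibility that the budgeted model was designed to provide.

### 1.1 Our results

Let $m=\min\{n,B\}$ and $\kappa=k/\ln m$. Unless stated otherwise, asymptotics are for $m\to\infty$.

**An offline setting.** The best $k$-level allocation retains, in the worst case, a $(1\pm o(1))\Phi(\kappa)$ fraction of the optimum, where
$$\Phi(\kappa)=\kappa\ln(1+1/\kappa).$$
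A constant number $k$ of levels thus retains $(1\pm o(1))k\ln\ln m/\ln m$. A menu of $\ln m$ levels retains $\ln2\approx0.693$. The loss vanishes if and only if $k/\ln m\to\infty$.

One might expect efficient algorithms to lose a further factor of $1-1/e$. They can do better. Let $a>0$ solve $\int_0^1(a-s/\kappa)_+e^{s/\kappa}ds=1$, and put
$$\Psi(\kappa)=\int_0^1\big(1-e^{s/\kappa-a}\big)_+\,ds .$$
We attain $(1-\varepsilon)\Psi(\kappa)$ in time polynomial in $n$ and $B$, and prove that attaining $\Psi(\kappa)+\varepsilon$ is NP-hard for every fixed $\kappa$. For example, $\Psi(1)=1-(e-1)e^{-2/(e-1)}\approx0.463$, whereas $(1-1/e)\Phi(1)\approx0.438$.

When each player in the game of [2] is limited to $k$ levels, the price of anarchy relative to the unrestricted social optimum is $1+(1\pm o(1))/\Phi(\kappa)$. Two players suffice for the lower bound. As $\kappa\to\infty$, the last two results approach the constants $1-1/e$ and $2$ of [2].

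**An online setting.** When agents arrive in random order, the menu must be chosen from partial information. We prove that a random half of the agents retains a constant fraction of the value of *all* valuable menus simultaneously, provided that no single agent is dominant. The constants are independent of $n$, $B$ and $k$. This gives a constant competitive ratio against the best $k$-level allocation, and hence the optimal order $\Theta(\Phi(\kappa))$ against the unrestricted optimum. For $k=o(\ln m)$, we obtain the optimal leading constant as well, which is $1$. Algorithms that fix their menu in advance lose a further factor of order $\ln(1/\kappa)$ in this range.

### 1.2 Related work

Soma et al. [14] gave a $(1-1/e)$-approximation for monotone submodular maximization over the integer lattice under a knapsack constraint, building on Sviridenko [15]. Demaine et al. [5] studied partial incentives in networks, and Tang and Yuan [16] studied allocation from a given set of discount rates. We are not aware of earlier bounds in terms of the number of levels.

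The closest results come from contract design. Feldman, Gal-Tzur, Ponitka and Schlesinger [10] showed that paying all hired agents equally costs a factor of $\Theta(\log n/\log\log n)$. Independently, Ding, Li and Sun [6] proved the same lower bound and an $O(\log n)$ upper bound. Both papers also consider bounding the ratio between payments. Their model differs from ours, but the order of magnitude for $k=1$ is theirs, and our hard instances refine the idea of equally valuable geometric scales used in [6]. In the budget allocation model, we obtain the leading constant and the entire dependence on $k$.

The unrestricted online problem has a $1/(15e)$-competitive algorithm [2], which builds on Feldman, Naor and Schwartz [11]. For set functions, Klimm and Knaack [13] recently obtained a ratio of about $1/14.85$ in polynomial time. These algorithms do not limit the number of distinct payments.

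We use several known tools. Our threshold rule is essentially the Light Influence rule of [2]. Randomly shifted geometric grids and chaining are standard. Patching two Lagrangian solutions along a cycle is an idea of Berger et al. [4], and the decreasing thresholds in Section 4 follow Badanidiyuru and Vondrák [3].

## 2 Preliminaries

An instance consists of $n$ agents, a budget $B\in\mathbb N_+$, and a value oracle for a monotone function $f:\mathbb N^n\to\mathbb R_+$ with $f(0)=0$. The function is *submodular*: $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$. An allocation $b$ is *feasible* if $|b|=\sum_i b_i\le B$.

If agents have capacities $c_i$, we treat a payment above $c_i$ as charged in full but having the effect of $c_i$. That is, we replace $f(b)$ by $f(b\wedge c)$, which is again monotone and submodular. This lets agents with different capacities share a level. Our single-player hard instances do not use capacities.

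Let $\chi_i$ be the $i$th unit vector and $\Delta(i,y\mid b)=f(b\vee y\chi_i)-f(b)$. We use two standard facts [14, Lemmas 2.2 and 2.3]:
$$\Delta(i,y\mid b)\ge\Delta(i,y\mid b')\quad\text{whenever }b\le b',\tag{1}$$
$$f(z)\le f(b\vee z)\le f(b)+\sum_{i:\,z_i>b_i}\Delta(i,z_i\mid b).\tag{2}$$

**Definition 2.1.** A *menu* is a set $M$ of positive integers, called *levels*. An allocation *uses* $M$ if all its positive entries lie in $M$. It is a *$k$-level allocation* if it uses a menu with at most $k$ levels.

Let $\mathrm{OPT}>0$ be the best value of a feasible allocation, and let $\mathrm{OPT}_k$ be the best value of a feasible $k$-level allocation. With $v=\max_i f(B\chi_i)$, we have $v\le\mathrm{OPT}_k\le\mathrm{OPT}\le nv$. The *size* of an instance is $\min\{n,B\}$. We consider instances of size at most $m$, and write
$$L=\ln m,\qquad \kappa=k/L,\qquad D=1/\kappa .$$

Fix an optimal allocation $o$. It pays at most $m$ agents. Let $o_S$ be its restriction to a set $S$. Order the paid agents greedily, so that the agent following a prefix $S$ maximizes $\Delta(i,o_i\mid o_S)$. Call this marginal value $w_i$, and set $w_i=0$ for unpaid agents. Then $w([n])=\mathrm{OPT}$ and $w_i\le v$. By (1),
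$$f(o_S)\ge w(S)\quad\text{for every }S,\tag{3}$$
with equality for prefixes. If $H$ is the prefix of length $q$, the greedy order also gives
$$w_i\le\Delta(i,o_i\mid o_H)\le w(H)/q\quad\text{for }i\notin H.\tag{4}$$

Both curves come from one variational problem. A *profile* for $\kappa$ is a bounded measurable function $x:[0,1]\to\mathbb R_+$ with $\int_0^1x(s)e^{s/\kappa}ds\le1$. Intuitively, $x(s)$ says how much we buy from agents whom the menu overpays by a factor of $e^{s/\kappa}$. For a concave nondecreasing function $u:\mathbb R_+\to[0,1]$ with $u(0)=0$, define
$$R_u(\kappa)=\sup_x\int_0^1u(x(s))\,ds,$$
where the supremum is over profiles for $\kappa$.

**Lemma 2.2.**

1. $R_u$ is nondecreasing, $R_u\le u(1)$, and $R_u(\lambda\kappa)\le\lambda R_u(\kappa)$ for $\lambda\ge1$.
2. For $u(x)=\min\{x,1\}$, we have $R_u=\Phi$, attained by a $\{0,1\}$-valued profile.
3. For $u(x)=1-e^{-x}$, we have $R_u=\Psi$, and the supremum is attained.
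4. $\Psi\le\Phi$. Moreover, $\Psi/\Phi\to1$ as $\kappa\to0$, and $\Psi\to1-1/e$ as $\kappa\to\infty$.

**Proof.** Increasing $\kappa$ relaxes the constraint. Since $\int x\le1$, Jensen's inequality gives $R_u\le u(1)$. After rescaling, $R_u(\kappa)/\kappa$ is the supremum of $\int_0^Du(x(s))ds$ subject to $\int_0^Dx(s)e^sds\le D$, which is nondecreasing in $D$. This proves part 1.

The indicator of $[0,\Phi(\kappa)]$ meets the constraint with equality and maximizes $\min\{x,1\}-xe^{(s-\Phi(\kappa))/\kappa}$ for every $s$. It is therefore optimal. Likewise, $(a-s/\kappa)_+$ meets the constraint with equality and maximizes $1-e^{-x}-xe^{s/\kappa-a}$ pointwise. This proves parts 2 and 3.

Finally, $1-e^{-x}\le\min\{x,1\}$. For $\kappa\to0$, use the profile equal to $\ln D$ on $[0,\ln(1+D/\ln D)/D]$ and zero elsewhere. For $\kappa\to\infty$, use the constant profile $e^{-D}$. ∎

## 3 An Offline Model

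Let $\rho(m,k)$ be the infimum of $\mathrm{OPT}_k/\mathrm{OPT}$ over instances of size at most $m$. Our two main offline results are the following.

**Theorem 3.1.** As $m\to\infty$, we have $\rho(m,k)=(1\pm o(1))\Phi(k/\ln m)$, uniformly in $k\ge1$. The upper bound holds for Budgeted Triggering instances with deterministic thresholds.

**Theorem 3.2.** Fix $\varepsilon>0$.

1. There is a deterministic algorithm, polynomial in $n$, $B$ and the query time, that returns a feasible $k$-level allocation of value at least $(1-\varepsilon)\Psi(k/\ln m)\mathrm{OPT}$, for every $k$ and every $m\ge m_0(\varepsilon)$.
2. For every fixed $\kappa>0$, it is NP-hard to find a feasible allocation with at most $\kappa\ln\min\{n,B\}$ levels and value at least $(\Psi(\kappa)+\varepsilon)\mathrm{OPT}$. This holds for Budgeted Triggering instances with deterministic thresholds and $B\le n$.

We first construct good menus, then make the construction efficient, and then give a family of networks that proves both negative results. We finish with the multi-player game.

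### 3.1 Short and long menus

Short menus are handled by the following rule, which also works online.

> **Threshold$(M,\tau)$**, for a menu $M\subseteq[B]$ and $\tau>0$. Start with $b=0$ and scan the agents in any order. For agent $i$, find the largest $y\in M$ with $\Delta(i,y\mid b)\ge\tau y$. If there is none, skip the agent. If $|b|+y>B$, halt. Otherwise set $b_i=y$.

**Lemma 3.3.** Run Threshold$(M,\tau)$ on a set $X$ of agents. Let $z$ be any allocation supported on $X$ that uses $M$, feasible or not. The output satisfies
$$f(b)\ge\min\{\tau B-v,\ f(z)-\tau|z|\}.$$
If $|M|\le k$ and $\tau B\ge2\mathrm{OPT}_k$, then $f(b)\ge f(z)-\tau|z|$.

**Proof.** The rule maintains $f(b)\ge\tau|b|$. If it halts at $(i,y)$, then
$$f(b)+v\ge f(b\vee y\chi_i)\ge\tau(|b|+y)>\tau B.$$
Under the additional assumptions this would give $f(b)>\mathrm{OPT}_k$, so halting is then impossible.

Suppose that the rule does not halt. Whenever $z_i>b_i$, level $z_i$ failed the test for agent $i$. By (1), it also fails against the final $b$. Now (2) gives $f(z)\le f(b)+\tau|z|$. ∎

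**Lemma 3.4.** There is a random menu $M\subseteq[B]$ with at most $k$ levels, whose distribution depends only on $B,m,k$, with the following property. If $\tau B\ge2\mathrm{OPT}_k$, then Threshold$(M,\tau)$ on any set $X$ satisfies, as $D\to\infty$,
$$\mathbb E f(b)\ge(1-o(1))\,\Phi(\kappa)\,w(X)-\frac{2\tau B}{\ln D}.$$

**Proof.** Put $\lambda=\ln D-\ln\ln D$ and $h=(L+\lambda)/k$. For large $D$ we have $0<\lambda\le D\le h$. Draw $\theta$ uniformly from $[0,h)$, and let $g_j=(B/m)e^{\theta+jh}$ for $0\le j<k$. The menu consists of the positive numbers among $\min\{B,\lfloor g_j\rfloor\}$.

For each $i\in X$ paid by $o$, let $\tilde o_i=\max\{o_i,B/m\}$. These numbers sum to at most $2B$. If some $g_j$ lies in the window $[\tilde o_i,e^\lambda\tilde o_i)$, let $z_i$ be the corresponding level, which is at least $o_i$. Set all other entries of $z$ to zero.

Under the map $g\mapsto\ln(gm/B)$, each window becomes an interval of length $\lambda$ inside $[0,kh)$. It therefore contains a grid point with probability $\lambda/h$, and
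$$\mathbb Ez_i\le\frac{\tilde o_i}{h}\int_0^\lambda e^sds\le\frac{\tilde o_i}{\ln D}.$$
By (3), $\mathbb Ef(z)\ge(\lambda/h)w(X)$. Since $L\ge D$, we have $\lambda/h=(1-o(1))\ln(1+D)/D=(1-o(1))\Phi(\kappa)$. Lemma 3.3 completes the proof. ∎

When $D$ is bounded, the error term above is too large. A random grid still has the right expected cost and value, but we must meet the budget exactly. We do so by patching two shifts of the grid.

Fix $\varepsilon\in(0,1/2)$ and $q=\lceil1/\varepsilon\rceil$. Let $H$ consist of the first $q$ agents paid by $o$, or all of them if there are fewer. Let $Q$ be the remaining paid agents, and put $B'=B-|o_H|$.

**Lemma 3.5.** There is $k_0=k_0(\varepsilon)$ such that the following holds when $k,L\ge k_0$. Let $x$ be a profile for $\kappa$, and let $\gamma=\int_0^1u(x(s))ds$. There are integers $\ell_i\in[o_i,B']$, $i\in Q$, taking at most $k-q$ distinct values, and numbers $x_i$, each equal to $0$, $1$ or a value of $x$, such that
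$$\sum_{i\in Q}x_i\ell_i\le B',\qquad \sum_{i\in Q}w_iu(x_i)\ge(1-\varepsilon)\gamma\,w(Q)-\varepsilon w(H).$$

**Proof.** For agents with $o_i\le\varepsilon B'/m$, set $\ell_i=\lfloor\varepsilon B'/m\rfloor$ and $x_i=1$. They use one level, cost at most $\varepsilon B'$, and have $u(x_i)\ge\gamma$. Let $Q'$ be the rest of $Q$. The numbers $\ln o_i$, $i\in Q'$, lie in an interval of length $L+\ln(1/\varepsilon)$.

Put $h=D/(1-\varepsilon)$. For a shift $\theta\in[0,h)$ and $i\in Q'$, define $s_i\in[0,h)$ by $\ln o_i+s_i\in\theta+h\mathbb Z$. Set $\ell_i=\min\{B',\lfloor o_ie^{s_i}\rfloor\}$. Set $x_i=x(s_i/D)$ if $s_i\le D$, and $x_i=0$ otherwise. Write
$$C=\sum_{i\in Q'}x_i\ell_i,\qquad G=\sum_{i\in Q'}w_iu(x_i).$$
For a uniform shift, each $s_i$ is uniform on $[0,h)$. The means of $C$ and $G$ therefore satisfy
$$\bar C\le(1-\varepsilon)B',\qquad \bar G=(1-\varepsilon)\gamma\,w(Q').$$

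By Carathéodory's theorem, $(\bar C,\bar G)$ lies in a triangle spanned by the points $(C,G)$ of three shifts. Moving upward to its boundary gives two shifts $\theta_1,\theta_2$ whose points have a convex combination $(\bar C,G')$ with $G'\ge\bar G$. Name them so that $C(\theta_1)\le\bar C\le C(\theta_2)$. If either shift has $C\le\bar C$ and $G\ge\bar G$, use it.

Otherwise, $G(\theta_1)<\bar G\le G(\theta_2)$ and $C(\theta_2)>\bar C$. The line through the two points has a slope $\mu>0$, and $G-\mu C=G'-\mu\bar C$ at both. Arrange $Q'$ on a cycle, sorted by $o_i$, and switch the agents one at a time from $\theta_1$ to $\theta_2$. The changes in $G-\mu C$ sum to zero. Starting just after a minimum prefix sum makes all their partial sums nonnegative. At the first moment when $C>\bar C$, we thus have $G\ge G'\ge\bar G$. Undo the last switch. Then $C\le\bar C$, and (4) gives $G\ge\bar G-\varepsilon w(H)$.

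It remains to count levels. The sorted list splits into at most three intervals, each using one shift. An interval of logarithmic length $\lambda$ uses at most $\lambda/h+2$ levels. Including the level for small payments, the total is at most
$$(1-\varepsilon)k\Big(1+\frac{\ln(1/\varepsilon)}L\Big)+7 .$$
This is at most $k-q$ when $k_0$ is large enough. ∎

**Proof of the lower bound in Theorem 3.1.** Fix $\varepsilon$ and let $m$ be large. If $k\ge k_0$, apply Lemma 3.5 to the $\{0,1\}$-valued profile of Lemma 2.2. Pay $o_i$ on $H$ and $x_i\ell_i$ on $Q$. This is a feasible $k$-level allocation. By (3), its value is at least
$$w(H)+\sum_{i\in Q}w_ix_i\ge(1-\varepsilon)\Phi(\kappa)\mathrm{OPT}.$$
If $k<k_0$, then $D\ge L/k_0\to\infty$. Lemma 3.4 with $X=[n]$ and $\tau B=2\mathrm{OPT}_k$ gives
$$(1+4/\ln D)\,\mathrm{OPT}_k\ge(1-o(1))\Phi(\kappa)\mathrm{OPT}.\qquad∎$$

### 3.2 An efficient algorithm

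Lemma 3.5 allows multiplicities $x_i>1$, although buying an agent twice is useless. They are useful in the analysis of a greedy algorithm, which does not know $o$ and may spend several times an agent's price to recover her contribution.

**Proof of Theorem 3.2(1).** Suppose first that $k<k_0$. Run Threshold with every menu in $[B]$ of at most $k$ levels and every $\tau B=2^jv$, where $-1\le j\le\lceil\log_2n\rceil+2$. Also try paying $B$ to the best single agent. Let $\mathrm{ALG}$ be the best value found.

One trial uses an optimal menu with $\tau B\in[\mathrm{OPT}_k/3,2\mathrm{OPT}_k/3]$. Lemma 3.3 gives $\mathrm{ALG}\ge\max\{v,\mathrm{OPT}_k/3-v\}\ge\mathrm{OPT}_k/6$. Another threshold has $\tau B\in[2\mathrm{OPT}_k,4\mathrm{OPT}_k]$. Lemma 3.4 then gives
$$(1+48/\ln D)\,\mathrm{ALG}\ge(1-o(1))\Phi(\kappa)\mathrm{OPT}.$$
This suffices, since $\Phi\ge\Psi$.

For $k\ge k_0$, we use partial enumeration and the density greedy algorithm, as in [15].

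> **Menu Greedy.** Guess $o_H$ and a menu $M\subseteq\{\lfloor(1+\varepsilon)^j\rfloor:j\ge0\}\cap[2B]$ with at most $k-q$ levels.
>
> 1. The candidates are the pairs $(i,y)$ with $i\notin H$, $1\le y\le\max M$ and $\Delta(i,y\mid o_H)\le\varepsilon f(o_H)$. The price $p(y)$ of a pair is the smallest level of $M$ that is at least $y$.
> 2. Start from $b=o_H$. Repeatedly select a new candidate maximizing $\Delta(i,y\mid b)/p(y)$, and set $b\leftarrow b\vee y\chi_i$. Stop when the candidates run out or the next selection would bring the total price above $B'$.
> 3. Pay $o_H$, and pay each selected agent the largest price among her selected pairs.
>
> Return the best allocation over all guesses.

There are $(2nB)^{O(1/\varepsilon)}$ guesses. Each yields a feasible $k$-level allocation of value at least $f(b)$.

If $Q$ is empty, the correct guess is optimal. Otherwise apply Lemma 3.5 with $u(x)=1-e^{-x}$ and its optimal profile. Consider the correct guess of $o_H$, together with the menu obtained by rounding each $\ell_i$ up to a number of the form $\lfloor(1+\varepsilon)^j\rfloor$. By (4), every pair $(i,o_i)$ with $i\in Q$ is a candidate. Put $x_i'=x_i/(1+\varepsilon)$. Then $\sum_Qx_i'p(o_i)\le B'$.

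Imagine running step 2 without its budget limit. Let $\Gamma(\sigma)$ be the value added after spending $\sigma$, interpolated linearly and kept constant once the candidates run out. For $O\subseteq Q$, write $p(O)=\sum_{i\in O}p(o_i)$. The greedy choice, (2) and (3) imply that, for almost every $\sigma$,
$$p(O)\,\Gamma'(\sigma)\ge w(O)-\Gamma(\sigma).$$

We apply this to a growing family of sets. Let $T=\max_ix_i'$. For $0\le t\le T$, let $O_t=\{i\in Q:x_i'>T-t\}$ and $\sigma(t)=\int_0^tp(O_r)\,dr$. Then $\sigma(T)=\sum_Q x_i'p(o_i)\le B'$, and almost everywhere
$$\frac d{dt}\Gamma(\sigma(t))\ge w(O_t)-\Gamma(\sigma(t)).$$
Integrating, and then using the concavity of $u$, gives
$$\Gamma(B')\ge\int_0^Te^{t-T}w(O_t)\,dt=\sum_{i\in Q}w_i(1-e^{-x_i'})\ge(1-2\varepsilon)\Psi(\kappa)w(Q)-\varepsilon w(H).$$
The selection that does not fit adds at most $\varepsilon w(H)$. The output therefore has value at least
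$$w(H)+\Gamma(B')-\varepsilon w(H)\ge(1-2\varepsilon)\Psi(\kappa)\mathrm{OPT}.$$
Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### 3.3 Tightness in the Budgeted Triggering model

We need only the deterministic case of the model of [2]. The agents are the nodes of a directed graph, and each edge has an integer threshold. Every paid node is influenced. An influenced node influences an out-neighbor if its own payment is at least the threshold of the edge. The objective is the number of influenced nodes.

Take a set system on $N$ elements, an integer $t\ge1$, a constant $\delta\in(0,1/4)$ and an integer $J\ge2$. For each *scale* $0\le j<J$, define
$$\ell_j=\lceil e^{j\delta}/\delta\rceil,\qquad P=\lceil2e^{J\delta}/\delta^2\rceil,\qquad n_j=\lfloor P/\ell_j\rfloor .$$
Then $\ell_j\le\delta P$ and $(1-\delta)P\le n_j\ell_j\le P$. Put
$$B=JtP,\qquad K=J^2t,\qquad W=JKNP.$$
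Scale $j$ consists of $n_j$ disjoint copies of the set system. In each copy, a set is represented by a source node and an element by $K\ell_j$ sink nodes. A source has edges of threshold $\ell_j$ to all sinks of its elements.

There are at least $(1-\delta)W$ sinks, and $B\le W/J^2$. The size of the instance is therefore $B$, and
$$\ln B=J\delta+\ln(Jt)+O_\delta(1).\tag{5}$$

**Lemma 3.6.** If $t$ sets cover all elements, then $\mathrm{OPT}\ge(1-\delta)W$. If, for every $r$, any $r$ sets cover at most $(u(r/t)+\eta)N$ elements, then
$$\mathrm{OPT}_k\le U:=\Big(e^{2\delta}R_u\big(\tfrac k{J\delta}\big)+\eta+J^{-2}\Big)W .$$

**Proof.** For the first claim, pay $\ell_j$ to the $t$ covering sources in every copy at scale $j$. This costs at most $B$ and influences every sink.

For the second, fix a feasible $k$-level allocation. At most $B\le W/J^2$ nodes are paid, so it remains to count the sinks reached by edges. Let $r_j$ be the number of sources at scale $j$ that receive at least $\ell_j$. Put $x_j=r_j\ell_j/(tP)$ and $\alpha_j=n_j\ell_j/P\le1$. By concavity, the number of sinks reached at scale $j$ is at most
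$$KNP\,\alpha_j\big(u(x_j/\alpha_j)+\eta\big)\le KNP\big(u(x_j)+\eta\big).$$

For a scale with $r_j>0$, let $y_j$ be the smallest level of the allocation that is at least $\ell_j$. Let $j+d_j$ be the largest scale whose threshold is at most $y_j$. Since $\ell_j\le e^\delta e^{j\delta}/\delta$, we have $y_j\ge e^{(d_j-1)\delta}\ell_j$. The budget constraint gives
$$\sum_{j:\,r_j>0}x_je^{(d_j-1)\delta}\le J.$$

The pair $(y_j,d_j)$ determines $j$, so each offset $d_j$ occurs at most $k$ times. Sort these scales by offset, and let $x_{(r)}$ belong to the $r$th. Its offset is at least $r/k-1$. Hence $\sum_re^{-2\delta}x_{(r)}e^{r\delta/k}\le J$. The function equal to $e^{-2\delta}x_{(r)}$ on $((r-1)/J,r/J]$, and zero elsewhere, is thus a profile for $k/(J\delta)$. By concavity, $\frac1J\sum_ju(x_j)\le e^{2\delta}R_u(k/(J\delta))$, as required. ∎

**Proof of the upper bound in Theorem 3.1.** Use one set containing one element, with $t=1$, $\eta=0$ and $u(x)=\min\{x,1\}$. Both parts of Lemma 3.6 apply. Choose the largest $J$ for which $B\le m$. By (5), $J\delta=(1-o(1))L$. Also $J^{-2}=o(\Phi(\kappa))$, since $\Phi(\kappa)\ge\Phi(1/L)\ge1/L$. Lemma 2.2 now gives, uniformly in $k$,
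$$\rho(m,k)\le\frac{e^{2\delta}+o(1)}{1-\delta}\,\Phi(\kappa).$$
Let $\delta\to0$. ∎

**Proof of Theorem 3.2(2).** We use Feige's theorem [8] in the form given by Feige, Lovász and Tetali [9]. For all constants $c_0,\eta>0$, it is NP-hard to distinguish between the following two cases for a set system and an integer $t$:

- Some $t$ sets cover all elements.
- For every $r\le c_0t$, any $r$ sets cover at most a $1-(1-1/t)^r+\eta$ fraction of the elements.

Instances with bounded $t$ can be solved by enumeration, so we may assume that $t$ is large. Take $c_0=\ln(1/\delta)$ and $\eta=\delta/2$. In the second case, any $r$ sets then cover at most a $1-e^{-r/t}+\delta$ fraction, for every $r$.

Build the network with $J=\lceil C\ln t\rceil$. By (5), a sufficiently large constant $C=C(\delta,\kappa)$ ensures that $J\ge1/\delta$, $\ln B\le(1+\delta)J\delta$, and $k=\lfloor\kappa\ln B\rfloor\ge1$. The network has polynomially many nodes, and its influence function is easy to evaluate.

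In the first case, $\mathrm{OPT}\ge(1-\delta)W$. In the second, Lemmas 3.6 and 2.2 give
$$\mathrm{OPT}_k\le\big(e^{2\delta}(1+\delta)\Psi(\kappa)+2\delta\big)W.$$
For small $\delta$, this is less than $(\Psi(\kappa)+\varepsilon)(1-\delta)W$. An allocation as in the theorem would therefore distinguish the two cases. ∎

### 3.4 A multi-player game with few levels

In a *monotone utility game on the integer lattice* [2], player $i$ chooses an allocation $b^i$ within her budget $B^i$ and receives a payoff $f^i(b)$. The social utility $F$ is nonnegative, monotone and submodular, and
$$F(b)\ge\sum_if^i(b),\qquad f^i(b)\ge F(b)-F(0,b^{-i}).$$
The multi-player Budgeted Triggering model is such a game [2]. In it, a paid node is won by the highest bidder, with ties broken uniformly. A node reached by the cascade is credited to the owner of the node that influenced it.

We restrict each player to $k$-level allocations, with her own choice of menu. The price of anarchy is the ratio between the *unrestricted* social optimum and the expected social utility of the worst mixed Nash equilibrium.

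**Theorem 3.7.** Over games with $\min\{n,\max_iB^i\}\le m$, the worst-case price of anarchy is $1+(1\pm o(1))/\Phi(k/\ln m)$. The lower bound holds for a pure equilibrium of a two-player Budgeted Triggering game.

**Proof.** Let $b$ be drawn from an equilibrium, and let $b_*$ be socially optimal. The function
$$\varphi_i(x)=\mathbb E\big[F(x,b^{-i})-F(0,b^{-i})\big]$$
is monotone and submodular, with $\varphi_i(0)=0$. Player $i$ therefore has a $k$-level deviation with expected payoff at least $\rho(m,k)\varphi_i(b_*^i)$. As in [2], monotonicity and (1) give
$$F(b_*)-F(b)\le\sum_i\big[F(b^i\vee b_*^i,b^{-i})-F(b)\big]\le\sum_i\big[F(b_*^i,b^{-i})-F(0,b^{-i})\big].$$
Summing the equilibrium conditions yields $\mathbb EF(b)\ge\rho(m,k)\big(F(b_*)-\mathbb EF(b)\big)$. Theorem 3.1 gives the upper bound.

For the lower bound, take two copies of the network used for Theorem 3.1, one for each player. Add a star with $2\lceil U\rceil$ nodes and edges of threshold zero from its center to its leaves. Each player has budget $B$. Her capacity is $1$ on the other player's copy, which is below all its thresholds, and $B$ elsewhere.

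Suppose that both players bid $B$ on the center. Each receives $\lceil U\rceil$ in expectation. A player who deviates loses the center. She then receives only nodes that she pays and sinks reached in her own copy. By the proof of Lemma 3.6, these number at most $U$. Thus we have an equilibrium of social utility $2\lceil U\rceil$.

Without the restriction, each player can pay all sources of her copy. One player can skip a source at scale $0$, losing at most $K\ell_0\le\delta W$ sinks, and pay one unit to the center. The social optimum is therefore at least $2\lceil U\rceil+(2-3\delta)W$. Since $\lceil U\rceil\le(e^{2\delta}+o(1))\Phi(\kappa)W$, letting $\delta\to0$ completes the proof. ∎

## 4 An Online Model

We use the online model of [2]. The algorithm knows $n$ and $B$, and the agents arrive in uniformly random order. The function may be queried only on allocations to agents who have arrived, and each payment is decided irrevocably on arrival. As in [2], running time is not restricted. We additionally require the final allocation to have at most $k$ levels.

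**Theorem 4.1.** For every $k$, there is an online $k$-level algorithm with expected value at least $c\cdot\mathrm{OPT}_k$, where $c=2^{-24}$.

**Theorem 4.2.** As $\kappa=k/\ln m\to0$, the optimal competitive ratio of online $k$-level algorithms against $\mathrm{OPT}$ is $(1\pm o(1))\Phi(\kappa)$.

We have not optimized $c$, and its value does not affect the leading constant in Theorem 4.2. Together with Theorem 3.1, the first theorem gives the optimal ratio up to a constant factor for every $k$. We do not determine the exact ratio when $\kappa$ is bounded away from zero.

Let $\mathrm{Val}_M(X)$ be the best value of a feasible allocation that uses $M\subseteq[B]$ and is supported on $X$. The first $\mathrm{Bin}(n,p)$ arrivals form a set that contains each agent independently with probability $p$. The algorithm for Theorem 4.1 is the following.

> **Learned Menu.** With probability $1/2$, run the classical secretary algorithm [7] on the values $f(B\chi_i)$, and pay $B$ to the selected agent. Otherwise:
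>
> 1. Observe the set $A$ of the first $\mathrm{Bin}(n,1/2)$ agents without paying them.
> 2. Choose a menu $\hat M$ with at most $k$ levels that maximizes $\mathrm{Val}_{\hat M}(A)$.
> 3. Run Threshold$(\hat M,\tau)$ on the remaining agents, with $\tau B=\mathrm{Val}_{\hat M}(A)/512$.

Here and below, we pay no one if the computed threshold is zero.

### 4.1 Analysis

The chosen menu might fit the sample and fail on the remaining agents. A union bound over menus would lose a factor that grows with the instance. We instead associate a greedy run with each menu, and show that the runs of all menus have few distinct beginnings.

**Lemma 4.3.** Let $X$ contain each agent independently with probability $1/2$, and let $V>2^{15}v$. With probability at least $0.99$, every menu $M\subseteq[B]$ with $\mathrm{Val}_M([n])\ge4V$ satisfies $\mathrm{Val}_M(X)\ge V/4$.

**Proof.** Fix such a menu. Starting from $b=0$, run the following deterministic procedure on all agents, in stages $t=0,1,\dots$

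Let $y_t$ be the largest level of $M$ that is at most $B/2^t$, and stop if there is none. Scan all pairs $(i,y)$ with $1\le y\le y_t$, including those with $y\notin M$, by increasing $y$ and then increasing $i$. Whenever $\Delta(i,y\mid b)\ge V/2^t$, *pick* the pair, set $b\leftarrow b\vee y\chi_i$, and record a credit of $2^{-t}$. Stop as soon as the total credit reaches $1$.

The credits are nonincreasing powers of two, so their total cannot jump over $1$. If $p_t$ is the number of picks in stage $t$, then $p_t\le2^t$. Also $p_t=0$ for $t\le15$, since $v<V/2^{15}$.

*The credit reaches $1$.* After stage $t-1$ is completed, (1) gives $\Delta(i,y\mid b)<2V/2^t$ for all $i$ and all $y\le y_{t-1}$. By (1) and telescoping, the total gain from the picks of one agent in stage $t$ is at most the marginal value of her last pick at the start of that stage. This is less than $2V/2^t$, because $y_t\le y_{t-1}$. Hence each agent is picked at most once per stage, and $f(b)$ is at most $2V$ times the total credit.

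Suppose that the procedure ends with credit below $1$. Then $f(b)<2V$. Every $y\in M$ lies in $(B/2^{t+1},B/2^t]$ for some completed stage $t$, so $\Delta(i,y\mid b)<V/2^t<2Vy/B$ for all $i$. Now (2) gives $\mathrm{Val}_M([n])<4V$, a contradiction.

*The picks give an allocation on $X$.* Pay each picked agent in $X$ the largest $y_t$ among the stages in which she was picked. This allocation uses $M$ and costs at most $\sum_tp_tB/2^t=B$. By monotonicity and (1), its value is at least $V$ times the credit of the picks whose agents lie in $X$. It remains to bound this credit for all menus at once.

*There are few lists of picks.* Given the vector $b$ at the start of stage $t$, the scan order and the test do not depend on $M$. The menu determines only where the scan ends. By induction, the list of picks in stage $t$ is therefore determined by $(p_0,\dots,p_t)$. Over all menus, there are at most
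$$\prod_{s\le t}(2^s+1)\le2^{(t+1)(t+2)/2}$$
such lists, and none of them depends on $X$.

A list has $p_t\le2^t$ distinct agents. By Hoeffding's inequality, at least $p_t/2-t2^{t/2}$ of them lie in $X$, except with probability $e^{-2t^2}$. The total failure probability over all stages and lists is at most
$$\sum_{t\ge16}2^{(t+1)(t+2)/2}e^{-2t^2}<0.01.$$
When no failure occurs, the credit in $X$ is, for every menu under consideration, at least
$$\frac12-\sum_{t\ge16}t2^{-t/2}>\frac12-0.246>\frac14.\qquad∎$$

**Proof of Theorem 4.1.** Write $Z=\mathrm{OPT}_k$. If $v\ge2^{-21}Z$, the secretary branch contributes at least $v/(2e)\ge2^{-24}Z$.

Otherwise, apply Lemma 4.3 to $A$ with $V=Z/4$, and to its complement $\bar A$ with $V=Z/64$. Both conclusions hold with probability at least $0.98$. The first, applied to an optimal menu, gives $Z/16\le\mathrm{Val}_{\hat M}(A)\le Z$. The second then applies to $\hat M$ and gives $\mathrm{Val}_{\hat M}(\bar A)\ge Z/256$. Since $2^{-13}Z\le\tau B\le Z/512$, Lemma 3.3 yields
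$$f(b)\ge\min\{2^{-13}Z-v,\ Z/512\}\ge2^{-14}Z .$$
This branch is run with probability $1/2$, which proves the theorem. ∎

For Theorem 4.2 we distinguish two cases. If some menu is much better than the worst-case bound, it suffices to run Learned Menu with a small probability. If no menu is, the random menu of Lemma 3.4 already meets the bound.

**Proof of Theorem 4.2.** Since $k\ge1$, the condition $\kappa\to0$ implies $m\to\infty$, and the upper bound follows from Theorem 3.1.

Fix $\varepsilon\in(0,1/2)$, and write $C=1/(\varepsilon c)$ and $\Phi=\Phi(\kappa)$. With probability $\varepsilon$, run Learned Menu. Otherwise, observe the set $A$ of the first $\mathrm{Bin}(n,\varepsilon)$ agents and compute its unrestricted optimum $\mathrm{OPT}(A)$. Run Threshold on the remaining agents, with an independent menu drawn as in Lemma 3.4 and with
$$\tau B=(4C/\varepsilon)\,\Phi\cdot\mathrm{OPT}(A).$$

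*Case I: $\mathrm{OPT}_k>C\Phi\cdot\mathrm{OPT}$.* The first branch alone contributes at least $\varepsilon c\,\mathrm{OPT}_k\ge\Phi\cdot\mathrm{OPT}$.

*Case II: $\mathrm{OPT}_k\le C\Phi\cdot\mathrm{OPT}$.* Every weight satisfies $w_i\le v\le C\Phi\cdot\mathrm{OPT}$. Thus $w(A)$ has mean $\varepsilon\mathrm{OPT}$ and variance at most $\varepsilon C\Phi\cdot\mathrm{OPT}^2=o(\mathrm{OPT}^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\varepsilon\mathrm{OPT}/2\le w(A)\le2\varepsilon\mathrm{OPT}.$$
On this event, $w(A)\le\mathrm{OPT}(A)\le\mathrm{OPT}$ implies
$$2\mathrm{OPT}_k\le\tau B\le(4C/\varepsilon)\Phi\cdot\mathrm{OPT}.$$
Condition on such a set $A$ and on the arrival order. Lemma 3.4 gives
$$\mathbb Ef(b)\ge\Big((1-o(1))(1-2\varepsilon)-\frac{8C}{\varepsilon\ln D}\Big)\Phi\cdot\mathrm{OPT}.$$

In both cases, the expected value is at least $(1-3\varepsilon-o(1))\Phi\cdot\mathrm{OPT}$ as $D\to\infty$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

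This algorithm chooses its menu without looking at the agents with probability $1-\varepsilon$. The remaining probability cannot be removed.

**Claim 4.4.** Let $n=B=m=2^p$. An algorithm that draws its $k$-level menu before seeing any agent has competitive ratio at most $2k/(p+1)=O(\kappa)$.

**Proof.** For $0\le j\le p$, consider the additive instance in which $2^{p-j}$ agents each yield one unit of value when paid at least $2^j$, and all other agents are worthless. If $y$ is the smallest level of the menu with $y\ge2^j$, the algorithm obtains at most a $2^j/y$ fraction of the optimum. If there is no such level, it obtains nothing. For a fixed level $y$, the fractions $2^j/y$ with $2^j\le y$ sum to less than $2$. The expected ratios on the $p+1$ instances therefore sum to at most $2k$. ∎
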